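# The Price of Dropping Uniform Mixing in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of average-reward policy gradient usually assume that all policies mix at a common rate. Suttle et al. (2023) ask only that each policy mixes, and express their guarantee through the largest mixing time *encountered during training*. We ask how large this quantity must be. Suppose that the score function is bounded by $B$ and Lipschitz, and that the initial policy has mixing time at most $\tau_0$. In the worst case, reaching gradient norm $\epsilon$ requires a policy with mixing time $\Theta(e^{B\tau_0/2\epsilon})$. The minimax sample complexity is the same exponential, up to polynomial factors. The best gradient norm attainable from $T$ samples is therefore $(1+o(1))B\tau_0/(2\log T)$. Tabular softmax policies behave very differently. On every finite MDP in which each such policy mixes, exact gradient ascent encounters mixing times of at most $T^{1+o(1)}$ in $T$ steps. The exponent is sharp and does not depend on the number of states.

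## 1 Introduction

A reinforcement learning (RL) agent generates its own data, so the correlation in that data changes as the agent learns. Most finite-time analyses set this feedback aside by assuming one mixing bound for the whole policy class. The assumption fails in simple environments. A robot that learns to stay in a rewarding room stops using the door, and the better its policy becomes, the more slowly it mixes.

Suttle et al. (2023) address this with the Multi-level Actor-Critic (MAC). They require only that, for each parameter $\theta$, some power of the transition matrix has ergodicity coefficient below one. Up to critic error and rollout bias, their bound on the squared gradient norm is

$$\widetilde O\big(\tau_{mix}/\sqrt T\big),\qquad \tau_{mix}:=\max_{t\le T}\tau_{mix}^{\theta_t}.$$

Here $\tau_{mix}$ is produced by the training run and is not bounded in advance. This raises our question: *if only the initial policy is known to mix quickly, how slowly will the later policies mix, and what rate of convergence is left?*

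**Table 1.** Samples needed for $\|\nabla J\|\le\epsilon$. The first two rows, stated originally for the squared norm, hold up to critic error.

| Reference | Mixing hypothesis | Samples | Mixing time encountered |
|---|---|---|---|
| Chen & Zhao (2022) | uniform in $\theta$ | $\widetilde O(\epsilon^{-4})$ | bounded by assumption |
| Suttle et al. (2023) | each $\theta$ separately | $\widetilde O(\tau_{mix}^2\epsilon^{-4})$ | not bounded |
| **This work, upper bound** | initial policy only | $\epsilon^{-O(1)}e^{B\tau_0/2\epsilon}$ | $O(e^{B\tau_0/2\epsilon})$ |
| **This work, lower bound** | initial policy only | $\Omega(\epsilon\, e^{B\tau_0/2\epsilon})$ | $\Omega(e^{B\tau_0/2\epsilon})$ |

Our contributions are as follows.

- We determine the worst-case mixing time needed to reach stationarity, up to a constant factor, under the policy and ergodicity assumptions of MAC.
- We determine the minimax sample complexity, including the constant in the exponent. The upper bound uses one on-policy trajectory, and the lower bound holds even with a simulator.
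- We prove that tabular softmax gradient ascent limits its own mixing time to almost linear growth. The logarithmic growth of its parameters would by itself permit a power of $T$ that increases with the size of the MDP.

To our knowledge, these are the first sharp bounds on the mixing time encountered during training.

### 1.1 Related Works

**Actor-Critic.** MAC builds on the estimator of Dorfman & Levy (2022). Patel et al. (2024) and Ganesh et al. (2025b) obtain global optimality without knowing the mixing time, but it still appears in their bounds. Other work avoids slow policies by design. Lee & Ryu (2026) clip action probabilities, and Hamza & Chen (2026) sample from a fixed behavior policy. These results do not bound the mixing time of unconstrained iterates.

**Policy Gradient.** Kumar et al. (2024) and Ganesh et al. (2025a) prove smoothness properties of the average reward in ergodic MDPs, with constants that depend on mixing. For discounted softmax policy gradient, Agarwal et al. (2021) prove convergence, and Mei et al. (2020) prove a $1/t$ rate. The exponential lower bound of Li et al. (2021) concerns that particular algorithm. Ours concerns all algorithms.

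**Tools.** Our smoothness bound is a consequence of the Markov chain tree theorem, in the spirit of O'Cinneide (1993). The rational dependence of stationary frequencies on the policy is studied by Müller & Montúfar (2022). The lower bound uses the familiar combination-lock chain and Le Cam's two-point method. Lemma C.2 adapts the normalized-margin argument of Lyu & Li (2020), which Cai et al. (2025) extended to nearly homogeneous models. Comparing stationary probabilities by their exponents is in the style of Freidlin & Wentzell (1984).

## 2 Problem Formulation

Consider a finite MDP $(\mathcal S,\mathcal A,p,r)$ with at most $S$ states and rewards in $[0,1]$. A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, induces a transition matrix $P_\theta$, an expected reward vector $r_\theta$ and a stationary distribution $\nu_\theta$. Put

$$\mu_\theta(s,a)=\nu_\theta(s)\pi_\theta(a|s),\qquad J(\theta)=\sum_{s,a}\mu_\theta(s,a)r(s,a).$$

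The differential value and the advantage are

$$V_\theta=\sum_{n\ge0}\big(P_\theta^nr_\theta-J(\theta)\big),\qquad A_\theta(s,a)=r(s,a)-J(\theta)+\sum_{s'}p(s'|s,a)V_\theta(s')-V_\theta(s).$$

They satisfy $\sum_a\pi_\theta(a|s)A_\theta(s,a)=0$. We write $\operatorname{sp}V=\max V-\min V$, and call $\theta$ *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$.

### 2.1 Mixing Times

The mixing time and the ergodicity coefficient are

$$\tau^\theta_{mix}=\min\Big\{n:\max_s\|P_\theta^n(\cdot|s)-\nu_\theta\|_{TV}\le\tfrac14\Big\},\qquad \kappa(P)=\max_{s,s'}\|P(\cdot|s)-P(\cdot|s')\|_{TV}.$$

The ergodicity assumption of MAC is that every $\theta$ has some $k$ with $\kappa(P_\theta^k)<1$. It says nothing about how fast $\tau_{mix}^\theta$ may deteriorate as $\theta$ moves.

## 3 Two-Sided Normalized Search

Mixing can worsen exponentially with the distance from the initial parameter $0$, so the aim is to find a stationary point as close to $0$ as possible. Since $J$ takes values in $[0,1]$, a steepest ascent path and a steepest descent path cannot both keep slope above $\epsilon$ for a distance of more than $1/(2\epsilon)$. The algorithm follows both.

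For $0<\epsilon\le1$, set

$$L=1+3S^2B^2+SK,\qquad H(\rho)=2\tau_0e^{B\tau_0\rho},$$

where $B,K,\tau_0$ are the constants of Section 4.1. Also set

$$\xi=\frac{\epsilon^2}8,\quad \eta=\frac{\epsilon^2}{2L},\quad w=\frac{\xi}{L\sqrt d},\quad \xi_0=\frac{\xi^2}{4Ld},\quad N=\Big\lfloor\frac{1+\epsilon}{2\epsilon\eta}\Big\rfloor+1,$$

$$M=2N(d+1),\qquad n=\big\lceil 9M\,H\big(1+\tfrac1{2\epsilon}\big)\,\xi_0^{-2}\big\rceil .$$

Let $\widehat J(\theta)$ be the mean reward over the next $n$ steps of the trajectory, run under $\pi_\theta$.

**Algorithm 1.** For each sign $\pm$ in turn, set $\theta=0$ and repeat the following $N$ times.

1. Compute $\widehat g_i=\big(\widehat J(\theta+we_i)-\widehat J(\theta)\big)/w$ for $i=1,\dots,d$.
2. If $\|\widehat g\|\le\epsilon-\xi$, return $\theta$.
3. Otherwise set $\theta\leftarrow\theta\pm\eta\,\widehat g/\|\widehat g\|$.

If neither run returns, output $0$.

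## 4 Convergence Analysis

We first give the assumptions and two propositions, then treat general policy classes and tabular softmax policies. All proofs are in the appendix.

### 4.1 Assumptions and Propositions

**Assumption 4.1.** For all $(s,a)$, the score $\nabla\log\pi_\theta(a|s)$ has norm at most $B$ and is $K$-Lipschitz in $\theta$.

**Assumption 4.2.** The mixing time at $\theta=0$ is at most $\tau_0$.

Assumption 4.1 is the policy condition of MAC, whose further requirement that $\pi_\theta$ be Lipschitz follows with constant $B$. The next proposition shows that MAC's ergodicity assumption is equivalent to Assumption 4.2 holding for some finite $\tau_0$.

**Proposition 4.3.** Under Assumptions 4.1 and 4.2, if $\|\theta\|\le\rho$, then

$$\kappa(P_\theta^{\tau_0})\le1-\tfrac12e^{-B\tau_0\rho},\qquad \tau_{mix}^\theta\le2H(\rho).$$

From any starting state, the mean of $n$ consecutive rewards estimates $J(\theta)$ with mean squared error at most $3H(\rho)/n$.

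Let $\mathcal F$ be the set of deterministic policies with a single recurrent class. For $f\in\mathcal F$, let $\mu_f$ be its stationary state-action distribution and $J_f$ its average reward.

**Proposition 4.4.** Under Assumptions 4.1 and 4.2, there are constants $Z_f>0$, depending only on $p$, such that

$$\mu_\theta=\sum_{f\in\mathcal F}\lambda_f(\theta)\mu_f,\qquad \lambda_f(\theta)\propto Z_f\prod_s\pi_\theta(f(s)|s),\qquad \sum_f\lambda_f=1. \tag{1}$$

Moreover, $\nabla J$ is $L$-Lipschitz on $\mathbb R^d$.

The constant $L$ contains no mixing time. The cost of Algorithm 1 is therefore linear in $H$, which is needed to obtain the sharp exponent.

### 4.2 General Policy Classes

An *instance* is an MDP together with a policy class satisfying Assumptions 4.1 and 4.2. The learner knows the policy class and $(S,d,B,K,\tau_0)$. It *succeeds* if its output is $\epsilon$-stationary with probability at least $2/3$.

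**Theorem 4.5.** Fix integers $S>\tau_0\ge1$ and $d\ge1$, and reals $B,K>0$. There are $c,C,\epsilon_0>0$, depending only on $(B,K,\tau_0)$, such that the following hold for $\epsilon\le\epsilon_0$, with $\Lambda=e^{B\tau_0/(2\epsilon)}$.

**(a)** Algorithm 1 succeeds on every instance. It uses at most $CS^8d^4\epsilon^{-14}\Lambda$ transitions and runs only policies with mixing time at most $C\Lambda$.

**(b)** In some instance, every $\epsilon$-stationary policy has mixing time at least $c\Lambda$.

**(c)** Any learner that succeeds on every instance needs at least $c\,\epsilon\Lambda$ transitions. This holds even if it knows $r$ and may sample from $p(\cdot|s,a)$ at pairs of its choice.

**Corollary 4.6.** For these fixed parameters, the minimax sample complexity $T^*(\epsilon)$ satisfies

$$\log T^*(\epsilon)=\frac{B\tau_0}{2\epsilon}+O\Big(\log\frac1\epsilon\Big).$$

Equivalently, the best gradient norm that can be guaranteed with $T$ samples is $(1+o(1))B\tau_0/(2\log T)$.

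**Remark.** The hard instances have a scalar parameter and four actions, and all their policies are irreducible and aperiodic. Positive definiteness of the critic matrix, also assumed by MAC, does not help by itself. Appending an independent fair sign to the state and using it as the only feature makes that matrix equal to $1$, at the cost of doubling the states. We make no claim about instances where the critic's approximation error is also small.

**Remark.** If the output must also satisfy $J(\theta)\ge J(0)$, use only the ascent run, with $2N$ steps and $H(2+1/\epsilon)$ in the definition of $n$. The same proof gives exponent $B\tau_0/\epsilon$.

### 4.3 Tabular Softmax Policies

Now let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, so that Assumption 4.1 holds with $B=\sqrt2$ and $K=1$. Starting from any $\theta_0$, consider

$$\theta_{t+1}=\theta_t+\alpha_t\nabla J(\theta_t),\qquad 0<\alpha_t\le1/L,\qquad \Gamma_t:=1+\sum_{i<t}\alpha_i\to\infty. \tag{2}$$

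**Theorem 4.7.** For every finite MDP satisfying Assumption 4.2 for some $\tau_0$, the iterates (2) satisfy

$$\max_{t\le T}\tau_{mix}^{\theta_t}\le\Gamma_T^{\,1+o(1)}.$$

If $J$ is not constant, then $\|\nabla J(\theta_t)\|\asymp1/\Gamma_t$, and

$$\min_{s\text{ recurrent},\ a}\ \mu_{\theta_t}(s,a)=\Gamma_t^{-1+o(1)}.$$

In particular, the mixing times encountered before the first $\epsilon$-stationary iterate are at most $\epsilon^{-1-o(1)}$. Deterministic policies may have several recurrent classes, and rewards may be tied arbitrarily.

**Remark.** The size of the logits does not explain this bound. They have order $\log\Gamma_t$, and a path through $k$ actions of probability $1/\Gamma_t$ can create a mixing time of order $\Gamma_t^k$. The theorem says that gradient ascent does not sustain such a barrier. The proof shows that doing so would need large differences in value. An exit from the states of lowest value would then have a large positive advantage, so the gradient could not be suppressing it.

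## 5 Examples

Both examples start from $\theta_0=0$ and use the update (2).

**The exponent is sharp and the $o(1)$ is necessary.** Take four states $(0,\pm)$ and $(1,\pm)$, with tabular softmax policies.

- At $(0,\pm)$, the agent stays with reward 1 or moves to $(1,\pm)$ with reward 0.
- At $(1,\pm)$, it returns to $(0,\pm)$ with reward 1 or crosses to $(0,\mp)$ with reward 0.

The iterates are symmetric under the change of sign. If $p_t$ and $q_t$ are the probabilities of moving and crossing, then $1-J(\theta_t)=p_t(1+q_t)/(1+p_t)$. Every $J_f$ lies in $\{0,\frac12,1\}$ and $J(0)=\frac12$. Lemma C.1 therefore gives $J(\theta_t)\to1$ and $p_t\asymp1/\Gamma_t$.

By symmetry, returning is better than crossing by exactly 1. The difference $z_t$ of their logits thus increases by $\alpha_tp_tq_t(1-q_t)/(1+p_t)$ at each step. Hence $e^{z_{t+1}}-e^{z_t}\asymp\alpha_t/\Gamma_t$, so $q_t\asymp1/\log\Gamma_t$. From $(0,+)$, the sign changes within $n$ steps with probability at most $np_tq_t$. Consequently

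$$\tau_{mix}^{\theta_t}\ge\frac1{4p_tq_t}\asymp\Gamma_t\log\Gamma_t.$$

**Shared parameters allow any polynomial growth.** Take two states and fix $m\ge1$. In each state the agent can stay with reward 1, stay with reward 0, or switch with reward 0. Give these actions logits $0$, $-\theta$ and $-m\theta$. Then $J(\theta)=(1+e^{-\theta}+e^{-m\theta})^{-1}$, so $J'(\theta)\asymp e^{-\theta}$ for $\theta\ge0$. It follows that $e^{\theta_t}\asymp\Gamma_t$ and $\tau_{mix}^{\theta_t}\asymp\Gamma_t^m$. Theorem 4.7 therefore does not extend to log-linear policies.

## 6 Conclusions and Limitations

Under the policy and ergodicity assumptions of MAC, the mixing time that must be encountered is exponential in $B\tau_0/\epsilon$, and the minimax rate is logarithmic in the number of samples. A polynomial guarantee needs further structure. Tabular softmax gradient ascent has enough structure to keep the mixing time almost linear in the number of steps.

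We have not optimized the polynomial factors in Theorem 4.5, and its hard instances depend on $\epsilon$. Theorem 4.7 concerns exact gradients and is asymptotic, with an $o(1)$ that depends on the MDP and the initialization. Its extension to sampled gradients remains open here.

# Appendix

## A Preliminaries

### A.1 Proof of Proposition 4.3

The score bound gives $\pi_\theta\ge e^{-B\rho}\pi_0$, so $P_\theta^{\tau_0}\ge e^{-B\tau_0\rho}P_0^{\tau_0}$ entrywise. We have $\kappa(P_0^{\tau_0})\le\frac12$, and

$$1-\kappa(P)=\min_{s,s'}\sum_y\min\{P(y|s),P(y|s')\}.$$

This proves the first bound. Since $\kappa$ is submultiplicative, $\tau_{mix}^\theta\le2H(\rho)$ and $\operatorname{sp}V_\theta\le\sum_n\kappa(P_\theta^n)\le H(\rho)$.

Put $\bar r_i=r(s_i,a_i)-J(\theta)$. Given the history through $s_{i+1}$, the conditional mean of $\sum_{i<j<n}\bar r_j$ is $V_\theta(s_{i+1})-\mathbb E[V_\theta(s_n)\mid s_{i+1}]$. Its absolute value is at most $H(\rho)$. Expanding the square gives $\mathbb E(\sum_{i<n}\bar r_i)^2\le n(1+2H(\rho))\le3nH(\rho)$. ∎

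### A.2 Proof of Proposition 4.4

For a stochastic matrix $P$, let $W_P(s)$ be the sum, over spanning trees directed towards $s$, of the product of the transition probabilities on their edges. The Markov chain tree theorem (Anantharam & Tsoucas, 1989) states that $W_PP=W_P$. It extends from irreducible matrices to all stochastic matrices by continuity. Such a tree has positive weight for some $s$ exactly when $P$ has a single recurrent class.

The quantity $W_P(s)$ is linear in each row of $P$ other than row $s$, and does not involve row $s$. Summing over all deterministic policies therefore gives

$$W_{P_\theta}(s)\pi_\theta(a|s)=\sum_f\Big(\prod_x\pi_\theta(f(x)|x)\Big)W_{P_f}(s)\mathbf 1\{f(s)=a\}.$$

Normalizing proves (1), with $Z_f=\sum_sW_{P_f}(s)$.

Let $\psi_f=\sum_s\nabla\log\pi_\theta(f(s)|s)$. It has norm at most $SB$ and is $SK$-Lipschitz. Differentiation gives

$$\nabla\log\lambda_f=\psi_f-\sum_g\lambda_g\psi_g,\qquad \nabla J=\sum_f\lambda_f(J_f-J)\psi_f.$$

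Thus $\lambda$ is $2SB$-Lipschitz into $\ell_1$, and $J$ is $SB$-Lipschitz. Varying the three factors in $\nabla J$ one at a time bounds its Lipschitz constant by $2S^2B^2+S^2B^2+SK$. ∎

## B Proof of Theorem 4.5

### B.1 Upper Bound

Every policy that Algorithm 1 runs has $\|\theta\|\le(N-1)\eta+w\le1+1/(2\epsilon)$. Proposition 4.3 gives the claimed bound on its mixing time.

There are at most $M$ evaluations of $\widehat J$. Conditionally on the past, each has error above $\xi_0$ with probability at most $1/(3M)$, by Chebyshev's inequality. With probability at least $2/3$, none does. On this event each coordinate of $\widehat g$ has error at most $Lw/2+2\xi_0/w=\xi/\sqrt d$. Hence $\|\widehat g-\nabla J\|\le\xi$, and any point returned in step 2 is $\epsilon$-stationary.

Each step that does not return moves $J$ in the intended direction by at least

$$\eta(\epsilon-2\xi)-L\eta^2/2=\eta\epsilon(1-\epsilon/2).$$

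If neither run returned, the values of $J$ at their endpoints would differ by at least

$$2N\eta\epsilon(1-\epsilon/2)>(1+\epsilon)(1-\epsilon/2)\ge1,$$

which is impossible. The number of transitions is at most $Mn=O\big(L^4d^4\epsilon^{-14}H(1+\frac1{2\epsilon})\big)$. This proves (a).

### B.2 Lower Bounds

We take $\theta$ to be scalar; for $d>1$, the policy ignores the other coordinates. Put

$$k=\tau_0,\qquad \epsilon_1=\epsilon+\epsilon^2,\qquad M_0=\max\{1,1/B,2/K\},\qquad R=\frac1{2\epsilon_1}-M_0.$$

Throughout, $\epsilon$ is small enough in terms of $(B,K,k)$. In particular, $R\ge5$ and $3\epsilon_1\le1$.

**The MDPs.** The states are $o,1,\dots,k$. An action is a pair of bits $(a_1,a_2)$, and its reward is $a_2$. From state $i$, the bit $a_1=1$ leads to $i+1$, where $k+1$ means $o$, and $a_1=0$ leads to state 1. From $o$, every action leads to state 1 with probability $\delta$ and otherwise stays at $o$. Only $\delta$ will be unknown.

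**The policy class.** Define $F$ by $F(0)=\frac12$ and the $4R$-periodic derivative

$$F'(\theta)=\epsilon_1\operatorname{clip}_{[-1,1]}(R-|\theta|),\qquad|\theta|\le2R.$$

Then $|F-\frac12|\le\epsilon_1R$, so $\min\{F,1-F\}\ge M_0\epsilon_1$. Put $G(\theta)=\frac14+\frac12F(4\theta)$. Let $\Theta$ be the set of points at distance less than 1 from an odd multiple of $R$. By construction,

$$|F'|=\epsilon_1\ \text{ off }\Theta,\qquad G'=2\epsilon_1\ \text{ on }\Theta. \tag{3}$$

Let $B'=B-8\epsilon_1$, $\zeta=K/(14k)$ and $z_0=\log(8k)$. Let $z$ be the even function with $z(0)=-z_0$ and

$$z'(\theta)=\min\{\zeta\theta,\ B',\ (B'-\zeta(\theta-R))_+\},\qquad\theta\ge0.$$

It is bounded and nondecreasing in $|\theta|$. Put $q=1/(1+e^z)$.

The policy draws the two bits independently. At $o$, the bit $a_1$ is uniform and $a_2\sim\mathrm{Bernoulli}(F(\theta))$. At the other states, $a_1\sim\mathrm{Bernoulli}(q(\theta))$ and $a_2\sim\mathrm{Bernoulli}(G(\theta))$.

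**Checking the assumptions.** At $o$, the score is at most $1/M_0\le B$ in absolute value. Its Lipschitz constant is at most $1/M_0+1/M_0^2\le K$.

At the other states, the bit $a_2$ contributes at most $8\epsilon_1$ to the score and $32\epsilon_1+64\epsilon_1^2\le K/2$ to its Lipschitz constant. The bit $a_1$ contributes at most $B'$ to the score, and at most $|z''|+(z')^2q$ to its derivative almost everywhere. Since $|z''|\le\zeta$, we have $(z')^2\le2\zeta(z+z_0)$. Together with $q\le e^{-z}$, this gives

$$|z''|+(z')^2q\le\zeta+2\zeta e^{z_0-1}\le7k\zeta=K/2.$$

So Assumption 4.1 holds.

If $\delta\le1/(8k)$, then from every state

$$P_0^k(o|s)\ge q(0)^k(1-\delta)^k\ge(7/8)^2>3/4.$$

Hence $\kappa(P_0^k)<1/4$, and Assumption 4.2 holds.

**The objective.** The mean time to reach $o$ from state 1 is the mean waiting time for $k$ consecutive successes, namely $D=\sum_{j=1}^kq^{-j}$. Therefore

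$$\nu_o:=\nu_\theta(o)=\frac1{1+\delta D},\qquad J=\nu_oF+(1-\nu_o)G.$$

Since $|(\log D)'|\le kB$, we have $|\nu_o'|\le kB\,\nu_o(1-\nu_o)$. It follows that

$$|J'-F'|\le(1+kB)(1-\nu_o),\qquad |J'-G'|\le(1+kB)\nu_o. \tag{4}$$

On $\Theta$ we have $|\theta|\ge R-1$, so

$$z(\theta)\ge B'(R-1)-\frac{B'^2}{2\zeta}-z_0=\frac B{2\epsilon}-O(1).$$

Thus $D\ge q^{-k}\ge D_0:=c_0\Lambda$ on $\Theta$, for some $c_0>0$ depending only on $(B,K,k)$.

**Two hypotheses.** Set $\delta_1=2(1+kB)/(\epsilon D_0)$, which is at most $1/(8k)$ for small $\epsilon$. With $\delta=\delta_1$, equations (3) and (4) give $|J'|\ge2\epsilon_1-\epsilon/2>\epsilon$ on $\Theta$. All $\epsilon$-stationary points therefore lie *outside* $\Theta$.

Choose $\delta_0\in(0,\delta_1)$ with $(1+kB)\delta_0\sup_\theta D<\epsilon^2$. With $\delta=\delta_0$, the same equations give $|J'|>\epsilon_1-\epsilon^2=\epsilon$ off $\Theta$. All $\epsilon$-stationary points now lie *inside* $\Theta$.

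For (b), take $\delta=\delta_0$ and $\theta\in\Theta$. Then $\nu_o\ge3/4$, while the probability of reaching $o$ from state 1 within $n$ steps is at most $nq^k$. Hence $\tau_{mix}^\theta\ge q^{-k}/2\ge D_0/2$.

For (c), couple the two MDPs so that, until the first disagreement, each sampled transition differs with probability at most $\delta_1$. The laws of the learner's output after $T$ samples are then within $T\delta_1$ in total variation. Success in both MDPs requires the probabilities of $\Theta$ to differ by at least $1/3$. So $T\ge1/(3\delta_1)\ge c\,\epsilon\Lambda$. ∎

Corollary 4.6 follows by taking logarithms in (a) and (c).

## C Proof of Theorem 4.7

The policy gradient theorem (Sutton et al., 1999) gives

$$\partial J/\partial\theta(s,a)=\mu_\theta(s,a)A_\theta(s,a). \tag{5}$$

In particular, $\sum_a\theta_t(s,a)$ does not change with $t$.

All softmax policies have the same transition graph. It has a single recurrent class, which is aperiodic. By (5), logits at transient states never change, so the law of the time needed to enter the recurrent class does not depend on $t$. It therefore suffices to restrict the MDP to that class and bound the time to mix to within $1/8$. We assume from now on that the chain is irreducible and aperiodic. We also assume that $J$ is not constant, since otherwise the iterates do not move.

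A subscript $t$ denotes evaluation at $\theta_t$. Positive constants $c,C$ may depend on the MDP and the run, and estimates are asserted for large $t$.

Let $e_f$ be the indicator vector of the pairs $(s,f(s))$. Then (1) becomes $\lambda_f\propto Z_fe^{\langle\theta,e_f\rangle}$. Hence $\|\nabla\lambda_f\|$ and $\|\nabla^2\lambda_f\|$ are at most $C\lambda_f$. The logarithm of any fixed positive combination of the $\lambda_f$ is therefore Lipschitz in $\theta$. This applies in particular to each $\mu_\theta(s,a)$.

### C.1 The Scale of the Gradient

Smoothness gives $J_{t+1}-J_t\ge\frac12\alpha_t\|\nabla J_t\|^2$, so $J_t$ increases to a limit $J_\infty$. Put

$$\Delta_t=J_\infty-J_t,\qquad\mathcal N=\{f\in\mathcal F:J_f\ne J_\infty\},\qquad\ell=\sum_{f\in\mathcal N}\lambda_f.$$

The set $\mathcal N$ is nonempty because $J$ is not constant.

**Lemma C.1.** We have $J_\infty=J_f$ for some $f\in\mathcal F$, and $\Delta_t\asymp\ell_t\asymp\|\nabla J_t\|\asymp1/\Gamma_t$.

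*Proof.* Stationarity of $\mu_f$ gives $J_f-J=\sum_{s,a}\mu_f(s,a)A(s,a)$. With (1) and (5), this yields

$$\sum_f\lambda_f|J_f-J|\le\|\nabla J\|_1. \tag{6}$$

Since $\sum\alpha_t\|\nabla J_t\|^2<\infty$ and $\sum\alpha_t=\infty$, the gradients tend to zero along a subsequence. So $J_\infty$ is one of the finitely many values $J_f$. Inequality (6) also gives $\|\nabla J_t\|\ge c\ell_t$ for large $t$. In the other direction,

$$J-J_\infty=\sum_{f\in\mathcal N}\lambda_f(J_f-J_\infty) \tag{7}$$

shows that $|J-J_\infty|$, $\|\nabla J\|$ and $\|\nabla^2J\|$ are at most $C\ell$ everywhere.

Because $\log\ell$ is Lipschitz and $\|\theta_{t+1}-\theta_t\|\le C\alpha_t\ell_t$, we get $|1/\ell_{t+1}-1/\ell_t|\le C\alpha_t$. Therefore $\ell_t\ge c/\Gamma_t$, and

$$\Delta_t\ge c\sum_{j\ge t}\alpha_j\ell_j^2\ge c\int_0^\infty\frac{dx}{(1/\ell_t+Cx)^2}\ge c'\ell_t.$$

Finally, $1/\Delta_{t+1}-1/\Delta_t\ge(J_{t+1}-J_t)/\Delta_t^2\ge c\alpha_t$, so $\Delta_t\le C/\Gamma_t$. ∎

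### C.2 Alignment of the Gradient with the Logits

Put $v_t=\nabla J_t/\Delta_t$ and $\beta_t=\alpha_t\Delta_t$. Then $\theta_{t+1}=\theta_t+\beta_tv_t$, with $\|v_t\|\asymp1$ and $\beta_t\asymp\alpha_t/\Gamma_t$. Let $v_t^\perp$ be the component of $v_t$ orthogonal to $\theta_t$.

**Lemma C.2.** We have $\langle v_t,\theta_t\rangle=\log\Gamma_t+O(1)$ and $\|\theta_t\|\asymp\log\Gamma_t$. Moreover,

$$\sum_{t\text{ large}}\frac{\alpha_t}{\Gamma_t\log\Gamma_t}\|v_t^\perp\|^2<\infty. \tag{8}$$

*Proof.* The exponential form of $\lambda_f$ gives

$$\langle\nabla\log\lambda_f,\theta\rangle=\log\frac{\lambda_f}{Z_f}-\sum_g\lambda_g\log\frac{\lambda_g}{Z_g}=\log\lambda_f+O(1).$$

Also $\sum_{f\in\mathcal N}\lambda_f|\log(\lambda_f/\ell)|\le\ell\log|\mathcal F|$. Differentiating (7) therefore gives

$$\langle\nabla J_t,\theta_t\rangle=\Delta_t\log(1/\ell_t)+O(\ell_t).$$

Lemma C.1 now yields the first claim, and with it $\|\theta_t\|\ge c\log\Gamma_t$. Summing the step lengths gives $\|\theta_t\|\le C\log\Gamma_t$.

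Let $E_t=\log(1/\Delta_t)=\langle v_t,\theta_t\rangle+O(1)$. The Hessian of $J$ is $O(\Delta_t)$ between $\theta_t$ and $\theta_{t+1}$, so

$$E_{t+1}-E_t\ge\frac{J_{t+1}-J_t}{\Delta_t}\ge\beta_t\|v_t\|^2-C\beta_t^2.$$

Consequently

$$\log\frac{E_{t+1}}{E_t}\ge\beta_t\frac{\|v_t\|^2}{\langle v_t,\theta_t\rangle}-C\Big(\beta_t^2+\frac{\beta_t}{E_t^2}\Big),\qquad \log\frac{\|\theta_{t+1}\|}{\|\theta_t\|}\le\beta_t\frac{\langle v_t,\theta_t\rangle}{\|\theta_t\|^2}+C\beta_t^2.$$

The error terms are summable, by comparison with $\int d\Gamma/\Gamma^2$ and $\int d\Gamma/(\Gamma\log^2\Gamma)$. The difference of the main terms is $\beta_t\|v_t^\perp\|^2/\langle v_t,\theta_t\rangle$. Since $E_t/\|\theta_t\|\asymp1$, subtracting and summing proves (8). ∎

### C.3 Stationary Frequencies at Aligned Times

Let $m_t=\min_{s,a}\mu_t(s,a)$.

**Lemma C.3.** Along any sequence of times $t\to\infty$ with $v_t^\perp\to0$, we have $m_t\ge\Gamma_t^{-1-o(1)}$.

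*Proof.* Suppose not, and drop the index $t$. By Lemma C.2 and the Lipschitz property of $\log\mu$, we may pass to a subsequence on which

$$\frac\theta{\log\Gamma}\to u\ne0,\qquad v\to\frac u{\|u\|^2},\qquad\mu(s,a)=\Gamma^{-x(s,a)+o(1)},$$

where $x^*:=\max x(s,a)=1+b$ for some $b>0$. Put $x(s)=\min_ax(s,a)$, so that $\nu(s)=\Gamma^{-x(s)+o(1)}$. The softmax formula and the conservation of $\sum_a\theta(s,a)$ give

$$x(s,a)=x(s)+\max_{a'}u(s,a')-u(s,a),\qquad\sum_au(s,a)=0. \tag{9}$$

By (5), $\mu A=\Delta v$. Hence $|A(s,a)|\le C/(\Gamma\mu(s,a))$ for every pair, and

$$u(s,a)<0\quad\Longrightarrow\quad A(s,a)=-\Gamma^{x(s,a)-1+o(1)}. \tag{10}$$

*Step 1: $\operatorname{sp}V\ge\Gamma^{b-o(1)}$.* We first find a pair with $x(s)<x(s,a)=x^*$. Let $U=\{s:x(s)=x^*\}$. If $U$ is empty, any pair attaining $x^*$ will do.

Otherwise $U$ is a nonempty proper subset, since some state has $x(s)=0$. By irreducibility, there are $s\notin U$, $s'\in U$ and $a$ with $p(s'|s,a)>0$. The inequality $\nu(s')\ge\mu(s,a)p(s'|s,a)$ then forces $x(s,a)=x^*$.

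For such a pair, (9) shows that $u(s,\cdot)$ is nonconstant and is minimized at $a$. So $u(s,a)<0$, and (10) gives $|A(s,a)|=\Gamma^{b+o(1)}$. The claim follows from $|A|\le1+\operatorname{sp}V$.

*Step 2: if $x(s,a)<x^*$ and $p(s'|s,a)>0$, then $|V(s')-V(s)|=O(\Gamma^{b'})$ for some $b'<b$.* By (1), at each time some $f\in\mathcal F$ has $\lambda_f\mu_f(s,a)\ge\mu(s,a)/|\mathcal F|$. Every pair in the support of $\mu_f$ then has frequency at least $c\,\mu(s,a)$. Its advantage is therefore at most $\Gamma^{x(s,a)-1+o(1)}$ in absolute value.

The recurrent class of $f$ contains both $s$ and $s'$. On this class,

$$(I-P_f)V=r_f-J-A(\cdot,f(\cdot)).$$

The matrix $P_f$ is irreducible there and is one of finitely many fixed matrices. So the span of $V$ on the class is at most $C(1+\Gamma^{x(s,a)-1+o(1)})$, as required.

*Step 3: exits from the states of low value.* Pass to a further subsequence on which the minimizer of $V$ is fixed and the limits

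$$y(s)=\lim\frac{\log(1+V(s)-\min V)}{\log\Gamma}\in[0,\infty]$$

exist. The set $\mathcal L=\{s:y(s)<b\}$ contains the minimizer, and by Step 1 it is a proper subset of the states. Choose $s\in\mathcal L$ and an action $a$ that leaves $\mathcal L$ with positive probability. Step 2 forces $x(s,a)=x^*$. The definition of the advantage gives

$$A(s,a)\ge\Gamma^{b-o(1)},\qquad A(s,a')\ge-\Gamma^{y(s)+o(1)}\quad\text{for all }a'.$$

By (9), $a$ minimizes $u(s,\cdot)$. By (10), $u(s,a)\ge0$. The entries of $u(s,\cdot)$ sum to zero, so they all vanish, and $\pi(a|s)=\Gamma^{-o(1)}$. But then

$$0=\sum_{a'}\pi(a'|s)A(s,a')\ge\Gamma^{b-o(1)}-\Gamma^{y(s)+o(1)}>0,$$

a contradiction. ∎

### C.4 From Frequencies to Mixing

**Lemma C.4.** For every $\theta$, the chain mixes to within $1/8$ in at most $C/m$ steps, where $m=\min_{s,a}\mu_\theta(s,a)$ and $C$ depends only on $p$.

*Proof.* For $\phi:\mathcal S\to[0,1]$, put $\phi_n=P_\theta^n\phi$. Stationarity gives

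$$\sum_{s,s'}\nu_\theta(s)P_\theta(s'|s)\big(\phi_n(s')-\phi_{n+1}(s)\big)^2=\operatorname{Var}_{\nu_\theta}\phi_n-\operatorname{Var}_{\nu_\theta}\phi_{n+1}.$$

Every edge $s\to s'$ of the transition graph has $\nu_\theta(s)P_\theta(s'|s)\ge cm$. Let $h_n$ be the maximum of $|\phi_{n+1}(s)-\phi_n(s')|$ over these edges. Telescoping gives $\sum_nh_n^2\le C/m$.

The graph is irreducible and aperiodic, so for some $k$ any two states are joined by a path of length exactly $k$. Following such paths to one fixed state gives $\operatorname{sp}\phi_{n+k}\le2\sum_{j<k}h_{n+j}$. Hence $\sum_n(\operatorname{sp}\phi_{n+k})^2\le C/m$. The span is nonincreasing in $n$, so

$$(\operatorname{sp}\phi_{n+k})^2\le\frac C{m(n+1)}.$$

Taking $\phi$ to be the indicator of an arbitrary set proves the lemma. ∎

### C.5 Completion of the Proof

Fix $\gamma\in(0,1)$. Over the window of times $j$ with $\Gamma_t\le\Gamma_j\le\Gamma_t^{1+\gamma}$, the weights $\alpha_j/(\Gamma_j\log\Gamma_j)$ sum to $\log(1+\gamma)+o(1)$. The tails of the series (8) tend to zero. We can therefore choose $j(t)$ in this window with $v_{j(t)}^\perp\to0$.

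Lemma C.3 gives $m_{j(t)}\ge\Gamma_t^{-1-\gamma-o(1)}$. Also $\|\theta_{j(t)}-\theta_t\|\le C\gamma\log\Gamma_t$, with $C$ independent of $\gamma$. Since $\log m$ is Lipschitz in $\theta$,

$$\limsup_{t\to\infty}\frac{\log(1/m_t)}{\log\Gamma_t}\le1+C'\gamma.$$

Letting $\gamma\downarrow0$ proves $m_t\ge\Gamma_t^{-1-o(1)}$ along the whole sequence.

Conversely, for any $f\in\mathcal N$ and large $t$,

$$c\le|J_f-J_t|\le\max_{s,a}|A_t(s,a)|\le\frac{\|\nabla J_t\|_1}{m_t}.$$

Hence $m_t\le C/\Gamma_t$, and so $m_t=\Gamma_t^{-1+o(1)}$. Lemma C.1 gives the gradient estimate, and Lemma C.4 gives $\tau_{mix}^{\theta_t}\le\Gamma_t^{1+o(1)}$. Taking the maximum over $t\le T$ completes the proof. ∎
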